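\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsfonts}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\def\EE{\mathbb{E}}
\def\Bc{\mathcal{B}}
\def\Tc{\mathcal{T}}
\def\Pc{\mathcal{P}}
\def\Hc{\mathcal{H}}
\def\Sc{\mathcal{S}}
\def\Gc{\mathcal{G}}
\def\Rcs{R^{CS}(M)}
\def\val{\mathrm{val}}

\begin{document}

\title{The Rate-Memory Trade-Off of Broadcast Caching with Two Receivers and Three Correlated Sources Is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Correlation among files can lower the delivery rate of a cache-aided broadcast network, but the optimal rate for a general library has remained unknown even with two receivers and three files. This paper shows that it cannot be computed. Given a rational cache capacity and the rational joint distribution of three memoryless sources on finite alphabets of unrestricted size, no algorithm finds the optimal peak rate to within any fixed number of bits. Consequently the trade-off has no finite-letter characterization with computable cardinality bounds, and it is undecidable whether the lower bound of Hassanzadeh, Tulino, Llorca and Erkip is tight. Moreover, every algorithmic converse method fails to improve on the cut-set bound for some libraries on which that bound is loose by arbitrarily many bits. Uncomputability also holds for every number $K\ge2$ of receivers and every number $N>K$ of files. The proof embeds a two-decoder source coding problem in a three-file library, and reduces from the subgroup tests of Bowen, Chapman, Lubotzky and Vidick.
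\end{abstract}

\section{Introduction}
Receiver caches allow a single coded transmission to serve several demands at once \cite{MN}. For two receivers and any number of independent files of equal size, the optimal rate-memory trade-off is known in closed form \cite{Tian}. For one receiver and arbitrarily correlated files, it has a single-letter characterization \cite{Timo,WLG}. The case of two receivers and correlated files was taken up by Hassanzadeh, Tulino, Llorca and Erkip, first for two files \cite{HTLE2} and then for three \cite{HTLE,HTLEj}, which they regard as representative of larger libraries. They combine Gray-Wyner compression \cite{GW} with coded multicasting, and compare the resulting rate with a lower bound. For symmetric sources the two agree at large cache capacities, and a gap is left elsewhere. More receivers and files are treated in \cite{YG,WTJC}, for files made of independent shared subfiles.

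It is natural to expect that a better scheme or a better converse would close the gap for three files. We show that no computable characterization can do so for all sources. The main contributions are as follows:
\begin{itemize}
\item We prove that the optimal peak rate of the two-receiver three-file network of \cite{HTLE}, with general finite alphabets, cannot be computed to within any additive constant. No restriction is placed on the caching or delivery strategy. The same holds for $K\ge2$ receivers and $N>K$ files.
\item We show that the obstruction lies in the converse. Any algorithm that lists valid lower bounds misses the optimal rate by an arbitrarily large amount on some library. This rules out finite-letter formulas, as well as convergent hierarchies of computer-aided converses.
\item We show that three files suffice to embed lossless source coding for two decoders with side information. The cut-set bound of the caching network is achievable when the total memory exceeds the optimal rate of that problem. It is not achievable when the total memory falls short of that rate by more than $11$ bits.
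\end{itemize}

Undecidability is known for network coding \cite{Li} and index coding \cite{Bag}, where the network is part of the input, and uncomputability is known for channels with memory \cite{EP} and for Gaussian networks \cite{Gauss}. Here the network is fixed and noiseless, and the sources are memoryless. Apart from standard coding theorems \cite{EK}, the only external result we use is the undecidability theorem behind the refutation of the Aldous--Lyons conjecture \cite{BCLV,BCV}. Our hard sources build on an idea of Feige and Verbitsky \cite{FV} from parallel repetition: when the answers in one round contain the questions of other rounds, several rounds can share one random constraint. Other borrowed techniques are credited where they appear.

Sec.~\ref{sec:model} describes the model. Sec.~\ref{sec:library} constructs a library from a two-decoder source, and Sec.~\ref{sec:tiles} constructs such a source from a subgroup test. The main results are given in Sec.~\ref{sec:main}, and Sec.~\ref{sec:conclusion} concludes.

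\section{System Model and Problem Statement}\label{sec:model}
We use the model of \cite{HTLE,HTLEj}. A sender holds $N$ files $X_1^F,\dots,X_N^F$, formed by $F$ independent draws from a pmf $p(x_1,\dots,x_N)$ on finite alphabets. It serves $K$ receivers over an error-free broadcast link. Logarithms are in base two. A cache-aided coded multicast (CACM) scheme has three components:
\begin{itemize}
\item \textbf{Cache Encoder:} Before the demands are known, receiver $k$ stores a function $Z_k$ of the library that takes at most $2^{FM}$ values.
\item \textbf{Multicast Encoder:} For a demand $\mathbf d\in\{1,\dots,N\}^K$, the sender broadcasts a variable-length binary codeword $Y_{\mathbf d}$, which is a function of the library.
\item \textbf{Multicast Decoders:} Receiver $k$ estimates $X_{d_k}^F$ from $(\mathbf d,Y_{\mathbf d},Z_k)$.
\end{itemize}

\begin{definition}
A pair $(R,M)$ is \emph{achievable} if there is a sequence of CACM schemes with cache capacity $M$ and $F\to\infty$ in which, for every demand, the error probability vanishes and the expected codeword length is at most $F(R+o(1))$. The optimal peak rate-memory function $R^*(M)$ is the infimum of such $R$.
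\end{definition}

The $K$ caches and one codeword determine $K$ files, which gives the cut-set bound
\begin{equation}
R^*(M)\ \ge\ \Rcs\triangleq H(X_1,\dots,X_K)-KM .
\end{equation}
Throughout, $K\ge2$ and $N>K$ are fixed. The network of \cite{HTLE} is the case $K=2$, $N=3$.

\begin{definition}\label{def:instance}
An \emph{instance} consists of finite alphabets, a rational pmf $p$ and a rational $M\ge0$. A \emph{finite-letter expression} has the form $\min\{f(q):g(q)\le0\}$, where $q$ ranges over the pmfs on a finite product set. The set and the formulas $f,g$ are produced from the instance by an algorithm. The formulas are built from rational constants, entries of $q$ and entropies of marginals of $q$, using sums, products, maxima and minima.
\end{definition}

This definition covers the usual single-letter and fixed-block-length rate expressions with Markov conditions and cardinality bounds.

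\section{Proposed Correlated Library}\label{sec:library}

\subsection{Two-Decoder Network}
A \emph{two-decoder source} is a finite-valued pair $V=(U,W)$, together with a function $A$ of $U$ and a function $B$ of $W$. An encoder observes $V^F$ and broadcasts one fixed-length message. Decoder 1 knows $A^F$ and wants $U^F$, while decoder 2 knows $B^F$ and wants $W^F$. Let $r^*(V)$ be the infimum of the rates that allow vanishing error probability. This is a lossless form of the Heegard--Berger problem \cite{HB}, studied in \cite{SJ} as computation broadcast. We assume that $H(A)=H(B)$.

For every $F$ and every finite-valued $T$ jointly distributed with $V^F$,
\begin{equation}\label{eq:HB}
F\,r^*(V)\le I(T;V^F)+H(U^F|A^F,T)+H(W^F|B^F,T).
\end{equation}
Indeed, over many blocks of length $F$, the encoder can send the index of a jointly typical $T$-codeword, followed by the index of each wanted sequence in its conditionally typical set \cite{EK}.

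\subsection{Library Construction}
Choose $\ell\ge1$ such that the values of $V$, and hence those of $U$ and $W$, can be identified with elements of the field $\mathbb F$ of size $2^\ell$. Put $\nu=4\ell+6$ and $\kappa=(\nu+1)\ell$. A \emph{pair of shares} of $\sigma\in\mathbb F$ is a pair $(J,J')$ drawn uniformly from the solutions $(j,j')\in\mathbb F^{\nu+1}\times\mathbb F^{\nu+1}$ of
\begin{equation}\label{eq:share}
j_0+j_0'+\textstyle\sum_{i=1}^{\nu}j_ij_i'=\sigma .
\end{equation}
Together the shares determine $\sigma$. For each value of $\sigma$, either share alone is uniform with entropy $\kappa$, and $I(J;J')=\ell$. Inner-product sharing is used in leakage-resilient cryptography \cite{CG,DDV}. We need the fact that a short message cannot remove the dependence between the shares.

\begin{lemma}\label{lem:share}
Let $C$ determine $\sigma_1,\dots,\sigma_F$, and given $C$ let $(J_t,J_t')$, $1\le t\le F$, be independent pairs of shares of $\sigma_t$. Then every $Z$ with $H(Z)\le F\ell$ satisfies $I(J^F;J'^F|C,Z)\ge F(\ell-3)$.
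\end{lemma}
\begin{IEEEproof}
First let $(J,J')$ have any distribution supported on the solutions of \eqref{eq:share}. Call a value \emph{light} if its marginal probability is at most $2^{-(\nu/2+2)\ell}$. For a nontrivial additive character $\xi$ of $\mathbb F$, the matrix with entries $\xi(j_0+j_0'+\sum_ij_ij_i')$ has operator norm $2^{(\nu/2+1)\ell}$. Expand the indicator of \eqref{eq:share} in characters. Under the product of the marginals, the light pairs that solve \eqref{eq:share} then have probability at most
$2^{-\ell}+2^{(\nu/2+1)\ell}2^{-(\nu/2+2)\ell}=2^{1-\ell}$.
By data processing, $I(J;J')\ge(\ell-1)\Pr(\text{both are light})-1$.

There are at most $2^{(\nu/2+2)\ell}$ values that are not light, so
$H(J)\le\kappa+1-(2\ell+2)\ell\Pr(J\text{ is not light})$, and likewise for $J'$. Hence
\begin{equation}\label{eq:oneshare}
I(J;J')\ge\ell-2-\frac{2\kappa-H(J)-H(J')+2}{2\ell+2}.
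\end{equation}
Now put $C_t=(C,J^{t-1},J'^{t-1})$. By the chain rule, $I(J^F;J'^F|C,Z)\ge\sum_tI(J_t;J_t'|C_t,Z)$. Also
\[
\textstyle\sum_t\big(\kappa-H(J_t|C_t,Z)\big)\le\sum_tI(J_t,J_t';Z|C_t)\le F\ell ,
\]
and likewise for $J'$. Apply \eqref{eq:oneshare} given each value of $(C_t,Z)$, average, and sum over $t$.
\end{IEEEproof}

Fix $r$ with $0<r\le H(V|A)$, and let $h=\lfloor H(V|A)-r\rfloor$. Write $*$ for the index $K+1$, so that $*=3$ when there are two receivers. Given $V$, draw three independent pairs of shares: $(J_{12},J_{21})$ of $V$, $(J_{1*},J_{*1})$ of $U$, and $(J_{2*},J_{*2})$ of $W$. Let $J_0$ consist of $h$ further independent fair bits. Define
\begin{equation}\label{eq:library}
X_1=(A,J_{12},J_{1*}),\qquad X_2=(B,J_{21},J_{2*}),\qquad X_*=(J_{*1},J_{*2},J_0),\qquad M=r/K .
\end{equation}
If $K>2$, let each of $X_3,\dots,X_K$ consist of $6\kappa$ independent fair bits, and write $E=(X_3,\dots,X_K)$. For $K=2$, $E$ is empty. Files with index above $K+1$ are constant.

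The pairs $(X_1,X_2)$, $(X_1,X_*)$ and $(X_2,X_*)$ determine $V$, $U$ and $W$, respectively, and
\begin{align}
&H(X_1)=H(X_2)=H(A)+2\kappa, && H(X_*)=2\kappa+h,\notag\\
&H(X_1,X_2)=H(V)+4\kappa-\ell, && H(X_1,X_*)=H(U)+4\kappa-\ell+h.\label{eq:entropies}
\end{align}
The entropy $H(X_2,X_*)$ is obtained by replacing $U$ with $W$. Also $H(X_1,X_2,X_*)\le6\kappa$ and $\Rcs=H(E)+H(X_1,X_2)-r$.

\subsection{Upper Bound on $R^*(M)$}
\begin{theorem}\label{thm:ach}
If $r^*(V)<r\le H(V|A)$, the library \eqref{eq:library} has $R^*(M)=\Rcs$ at $M=r/K$.
\end{theorem}
\begin{IEEEproof}
Fix $\epsilon>0$. We first find a block length $F$ and a string $Z$ of $\lfloor Fr\rfloor$ bits, depending only on $V^F$, such that
\begin{equation}\label{eq:word}
H(Z|A^F)\ge F(r-3\epsilon),\qquad H(U^F|A^F,Z)\le2\epsilon F,
\end{equation}
and the same holds with $(B,W)$ in place of $(A,U)$.

Take a two-decoder code of length $F_0>\ell/\epsilon$ and rate below $r$, whose message $T$ leaves each decoder a conditional entropy of at most $\epsilon F_0$. Consider $T'=(T,A^i,B^j)$. The entropy $H(T'|A^{F_0})$ does not depend on $i$. As $j$ runs from $0$ to $F_0$, it grows in steps of at most $\ell$ from below $F_0r$ to at least $F_0(H(V|A)-2\epsilon)$. So some $j$ puts it in $[F_0(r-2\epsilon),F_0r)$. Choose $i$ in the same way for $H(T'|B^{F_0})$. Let $Z$ be a Slepian--Wolf bin index, at rate $r$ per source symbol, of many independent copies of $T'$. Both decoders recover these copies with vanishing error, which gives \eqref{eq:word}. It follows that
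\begin{equation}\label{eq:word2}
H(Z|U^F)=H(Z|A^F)-FH(U|A)+H(U^F|A^F,Z)\le F\big(r-H(U|A)+2\epsilon\big).
\end{equation}

\emph{Cache encoder.} Split the files into $K$ equal parts, each made of many blocks of length $F$. For each block of part $k$, receiver $k$ stores the modulo-two sum $Z'$ of $Z$ and the first $\lfloor Fr\rfloor$ bits of each file in $E$. This uses capacity at most $r/K$. Sums of files were used in this way in \cite{MN,CFL}.

\emph{Multicast encoder.} In part $k$, let $X$ be the file requested by receiver $k$, and $D$ the collection of files requested by the others. Send $D$ losslessly, and then send $X$ by Slepian--Wolf coding. The rate in this part approaches
\begin{equation}\label{eq:rate}
H(D)+H(X^F|D^F,Z')/F\ \le\ H(D,X).
\end{equation}
If some file in $E$ is not requested, then $H(D,X)\le H(E)\le\Rcs$. If at most one of $X_1,X_2,X_*$ is requested, then $H(D,X)\le\Rcs$ by \eqref{eq:entropies}.

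Otherwise the $K$ requests are distinct, and consist of $E$ and two files $X_i,X_j$ with $i,j\in\{1,2,*\}$. The left side of \eqref{eq:rate} equals
\[
H(E)+H(X_i,X_j)+\big(H(Z|X_i^F,X_j^F)-H(Z'|D^F)\big)/F .
\]
Here $H(Z'|D^F)\ge F(r-3\epsilon)$. Indeed, if $X$ belongs to $E$, then $Z'$ is uniform given $D^F$. If not, $H(Z'|D^F)$ is one of $H(Z|A^F)$, $H(Z|B^F)$ and $H(Z)$. For $\{i,j\}=\{1,2\}$ the rate is thus at most $\Rcs+3\epsilon$. For $\{i,j\}=\{1,*\}$, by \eqref{eq:entropies} and \eqref{eq:word2}, it is at most
\[
H(E)+H(A)+4\kappa-\ell+h+5\epsilon\le\Rcs+5\epsilon .
\]
The case $\{2,*\}$ is symmetric. Let $\epsilon\to0$.
\end{IEEEproof}

\subsection{Lower Bound on $R^*(M)$}
\begin{theorem}\label{thm:conv}
For $0<r\le H(V|A)$, the library \eqref{eq:library} satisfies, at $M=r/K$,
\[
R^*(M)\ge\Rcs+\frac{r^*(V)-r-11}{2K+4}.
\]
\end{theorem}
\begin{IEEEproof}
Consider schemes that achieve $R=\Rcs+\delta$, and let $Z=(Z_1,\dots,Z_K)$. We omit the terms that vanish as $F\to\infty$, which come from Fano's inequality and from the variable codeword length.

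Let $i\ne j$ lie in $\{1,2,*\}$. Suppose that receiver $k$ requests $X_j$, and that the others request the $K-1$ files $D=(E,X_i)$. Writing $Z_{-k}$ for their caches,
\[
FR\ge H(Y_{\mathbf d}|Z_{-k})\ge H(D^F|Z_{-k})+H(X_j^F|D^F,Z).
\]
We have $H(D^F|Z_{-k})\ge H(D^F)+H(Z_{-k}|D^F)-(K-1)FM$. By Han's inequality, the average of $H(Z_{-k}|D^F)$ over $k$ is at least $(1-1/K)H(Z|D^F)$. Let $\bar H$ and $\bar I$ denote quantities for whole blocks, conditioned on $E^F$ and divided by $F$. Averaging over $k$ gives
\[
R\ge H(E)+H(X_i,X_j)-r+\bar H(Z|X_i,X_j)+\tfrac1K\big(r-\bar H(Z|X_i)\big).
\]
The last two terms are nonnegative. Taking $(i,j)=(1,2)$ and $(1,*)$, and using \eqref{eq:entropies} and $h\ge H(V|A)-r-1$, we obtain
\begin{equation}\label{eq:three}
\bar H(Z|X_1,X_2)\le\delta,\qquad \bar H(Z|A)\ge r-K\delta,\qquad \bar H(Z|X_1,X_*)\le r-H(U|A)+1+\delta .
\end{equation}

Put $J_1=(J_{12},J_{1*})$ and $J_2=(J_{21},J_{2*})$. Since $(J_1,X_*)$ is conditionally independent of $V$ given $U$,
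\[
\bar H(Z|U)\le\bar H(Z|X_1,X_*)+\bar I(Z;J_1|V)+\bar I(Z;X_*|V,J_1).
\]
Note that $H(Z)\le Fr\le F\ell$. By \eqref{eq:three} and Lemma~\ref{lem:share} for the shares $(J_{2*},J_{*2})$, the last term is
\[
\bar I(Z;X_*|V,J_1,J_2)+\bar I(X_*;J_2|V,J_1)-\bar I(X_*;J_2|V,J_1,Z)\le\delta+\ell-(\ell-3).
\]
Therefore
\[
\bar H(U|A,Z)=H(U|A)+\bar H(Z|U)-\bar H(Z|A)\le\bar I(Z;J_1|V)+(K+2)\delta+4 .
\]
By symmetry, the same bound holds for $\bar H(W|B,Z)$ with $J_2$ in place of $J_1$. Lemma~\ref{lem:share} for the shares $(J_{12},J_{21})$ gives
\[
\bar I(Z;J_1|V)+\bar I(Z;J_2|V)=\bar I(Z;J_1,J_2|V)+\bar I(J_1;J_2|V)-\bar I(J_1;J_2|V,Z)\le\bar H(Z|V)+3 .
\]
Finally, \eqref{eq:HB} with $T=(Z,E^F)$ yields
\[
r^*(V)\le\bar I(Z;V)+\bar H(Z|V)+(2K+4)\delta+11\le r+(2K+4)\delta+11 .
\]
\end{IEEEproof}

\section{Two-Decoder Sources from Subgroup Tests}\label{sec:tiles}

\subsection{Subgroup Tests}
Let $\Bc$ be the set of reduced words of length at most some positive integer in the free group on $d\ge1$ generators. A \emph{test} consists of $\Bc$ and a family $\mathcal A$ of subsets of $\Bc$. Any $d$ permutations of a finite nonempty set $\Xi$ define a right action of the free group. An element $v\in\Xi$ \emph{passes} if $\{g\in\Bc:vg=v\}\in\mathcal A$. Let $\val$ be the supremum, over all finite actions, of the fraction of elements that pass.

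\begin{theorem}[\cite{BCLV,BCV}]\label{thm:AL}
There is an algorithm that maps each Turing machine to a test, such that $\val=1$ if the machine halts and $\val<1$ if it does not.
\end{theorem}

This combines \cite[Thms.~7.3 and 7.4]{BCLV} with \cite[Thm.~1.1]{BCV}. The tests there draw one of finitely many challenges at random, and their sofic value is $1$ exactly when the machine halts. To get the form above, let $\Bc$ contain all queried words, and let $\mathcal A$ consist of the sets that pass every challenge of positive probability.

For the rest of this section the test is fixed, and constants may depend on it.

\subsection{Source Construction}
The following example shows the coding gain on which the construction rests.

\begin{example}
Let $(u,w)$ be uniform over the pairs of $2L$-bit words that satisfy a $c$-bit constraint. At half of the time positions, each decoder knows an initial segment of its word. At the other half, it knows the complementary segment. Sending the missing bits costs $4L$ bits for every two positions. Instead, the encoder can match positions of the two kinds that carry the same $(u,w)$, and describe the matching. Each decoder then joins its two segments. In long blocks this costs about $4L-c$ bits for every two positions.
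\end{example}

We use many such matchings at once. Their constraints overlap, so that the full gain requires the matchings to fit together into an action that passes the test.

\emph{Tiles.} A \emph{tile} is a map $\tau$ from $\Bc$ to a set of $|\Bc|^2$ colors. Let $\Tc$ be the set of tiles. A tile \emph{passes} if $\{g:\tau(g)=\tau(1)\}\in\mathcal A$. For a generator $s$, let $\Bc_s=\{g\in\Bc:sg\in\Bc\}$, and define the patterns $\tau^{s,+}(g)=\tau(sg)$ and $\tau^{s,-}(g)=\tau(g)$ on $\Bc_s$. A tile has at most $n_0=|\Bc|+2d$ \emph{cells}, of two kinds:
\begin{itemize}
\item There is one \emph{point} for each color used by $\tau$. The point of color $\tau(1)$ is the \emph{center}.
\item For each $s$ with $\tau^{s,+}\ne\tau^{s,-}$ there are two \emph{links} $(s,\pm)$, with \emph{labels} $(s,\tau^{s,\pm})$. The \emph{boundary} $\partial e$ of a link $e$ is the set of points whose colors occur in its pattern. Points have empty boundary.
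\end{itemize}

\emph{Weights.} Let $m=|\Bc|-1$. For each color $\chi$ choose a rational $\epsilon_\chi\in(\frac1{4m},\frac1{2m})$, such that $z_0+\sum_\chi z_\chi\epsilon_\chi=0$ has no nonzero integer solution with entries in $[-4m,4m]$. Only finitely many hyperplanes must be avoided, so a search finds such numbers. Put $\theta(\chi,1)=1-m\epsilon_\chi$, and $\theta(\chi,g)=\epsilon_\chi$ for $g\ne1$. A point $e$ of color $\chi$ has weight $\theta_e=\sum_{g:\tau(g)=\chi}\theta(\chi,g)$.

For the labels $\omega$, choose distinct rationals $\theta_\omega\in(\frac13,\frac12)$. A link with label $\omega$ has weight $\theta_\omega$ if its sign is $+$, and $1-\theta_\omega$ if its sign is $-$. Let $q_0$ be a common denominator of all the $\epsilon_\chi$ and $\theta_\omega$. For cells taken from any tiles, we have:
\begin{itemize}
\item[(W1)] Points of total weight $1$ all have the same color, and exactly one of them is a center.
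\item[(W2)] Links of total weight $1$ are two in number, with the same label and opposite signs.
\end{itemize}
Property (W2) is immediate. For (W1), let $i_\chi$ count the terms $\theta(\chi,1)$ in the total weight, and let $j_\chi$ count the other terms of color $\chi$. Then $\sum_\chi i_\chi\le1$, $j_\chi\le4m$, and $\sum_\chi i_\chi-1+\sum_\chi(j_\chi-mi_\chi)\epsilon_\chi=0$. So $\sum_\chi i_\chi=1$ and $j_\chi=mi_\chi$.

\emph{Constraints.} Let $c$ be a large integer and $L=q_0c^2$. We use a random two-source extractor in the sense of \cite{CG}.

\begin{lemma}\label{lem:ext}
For all large $c$ and each length $L'\in\{L,2L,\dots,(|\Bc|+2)L\}$, there is a function $\psi$ with the following property. Write an $L'$-bit string as $x=(x',x'')$, where $x'$ has $c$ bits, and let $\Gamma=\{(x,y):x'\oplus y'=\psi(x'',y'')\}$. Then the product of any two sets of $2^{3c}$ strings contains at most $2^{5c+1}$ pairs of $\Gamma$.
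\end{lemma}
\begin{IEEEproof}
Choose $\psi$ uniformly at random. For two fixed sets, the number of pairs is a sum over $(x'',y'')$ of independent variables in $[0,2^c]$, with total mean $2^{5c}$. By the Chernoff bound, it exceeds twice its mean with probability at most $\exp(-2^{4c}/3)$. There are at most $2^{2L'2^{3c}}$ pairs of sets, and $L'=O(c^2)$.
\end{IEEEproof}

Fix such a $\Gamma$ for each length, by exhaustive search. Let $f\ge0$ have total mass at most $1$ and values at most $2^{-3c}$. Then $f$ is dominated by a mixture of uniform pmfs on sets of size $2^{3c}$. Hence
\begin{equation}\label{eq:ext}
\Big|\Big\{y:\textstyle\sum_{x:(x,y)\in\Gamma}f(x)>2^{1-c}\Big\}\Big|<2^{3c},
\end{equation}
and the same holds with $x$ and $y$ exchanged.

\emph{Words.} Each cell $e$ carries two words $u_e,w_e$ of $L_e$ bits, where $L_e=L$ for points and $L_e=2L$ for links. Let $\bar u_e$ be $u_e$ followed by the $u$-words of $\partial e$ in order of color, and define $\bar w_e$ likewise. The words of a tile are \emph{valid} if $(\bar u_e,\bar w_e)\in\Gamma$ for all its cells.

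For each color $\chi$, partition the $L$ bit positions into segments indexed by $g\in\Bc$, of sizes $\theta(\chi,g)L$. A point of color $\chi$ \emph{owns} the segments with $\tau(g)=\chi$. For each label $\omega$, partition the $2L$ bit positions into two segments, of sizes $2\theta_\omega L$ and $2(1-\theta_\omega)L$, owned by the links of sign $+$ and $-$, respectively. Let $a_e$ and $b_e$ be the $\theta_eL_e$ bits of $u_e$ and $w_e$ in the positions owned by $e$.

\emph{The source.} For a pmf $\mu$ on $\Tc$, draw $\tau\sim\mu$, and then draw valid words uniformly. The source $V_{c,\mu}$ is
\[
U=(\tau,(u_e)_e),\qquad W=(\tau,(w_e)_e),\qquad A=(\tau,(a_e)_e),\qquad B=(\tau,(b_e)_e).
\]
The constraints determine the first $c$ bits of each $w_e$ from all the other bits, first for points and then for links. So a tile has $2^{\sum_e(2L_e-c)}$ valid assignments, and its $u$-words are jointly uniform. The same holds for its $w$-words, so $H(A)=H(B)$. Define
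\begin{equation}\label{eq:r0}
r_0(c,\mu)=\EE_\mu\sum_e(1-\theta_e)(2L_e-c),\qquad\text{so that}\qquad H(V|A)=r_0(c,\mu)+\EE_\mu\sum_e\theta_e(L_e-c).
\end{equation}
Let $\Pc_c$ be the finite set of pmfs on $\Tc$ whose entries are multiples of $1/L$, and which give mass at most $(|\Tc|+1)/L$ to the tiles that do not pass.

\subsection{Upper Bound on $r^*(V_{c,\mu})$}
\begin{theorem}\label{thm:yes}
Let $C_0=8n_0|\Tc|$. Suppose that $\val=1$, that $L>|\Tc|$, and that the sets $\Gamma$ exist. Then some $\mu\in\Pc_c$ has $r^*(V_{c,\mu})<r_0(c,\mu)+C_0$.
\end{theorem}
\begin{IEEEproof}
Take an action on a set $\Xi$ in which at most a fraction $1/L$ of the elements fail. Color $\Xi$ greedily with $|\Bc|^2$ colors, so that distinct elements of any set $v\Bc$ get distinct colors. Let $\tau_v(g)$ be the color of $vg$. Then $\tau_v$ passes if and only if $v$ does. Let $\mu'$ be the empirical pmf of the tiles $\tau_v$, and let $\epsilon=|\Tc|/L$. Round $(1-\epsilon)\mu'$ up to multiples of $1/L$, and place the remaining mass anywhere. This gives $\mu\in\Pc_c$ with $\mu\ge(1-\epsilon)\mu'$.

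Group the cells of the tiles $\tau_v$, $v\in\Xi$, into classes. For each $v'\in\Xi$, one class consists of the points that stand for $v'$, that is, the point of color $\tau_v(g)$ at $v$ whenever $vg=v'$. The tile $\tau_v$ has $s$-links exactly when $vs\ne v$. In that case the link $(s,+)$ at $v$ and the link $(s,-)$ at $vs$ form a class. These two links have the same label, and their boundary points of equal color lie in the same class. In every class, the owned segments partition the bit positions. Distinct cells of a tile lie in distinct classes.

Let $\Gc$ be the set of valid assignments to all these tiles in which $(u_e,w_e)$ is constant on each class. Each class has weight $1$ and contributes one constraint, so
\[
\log|\Gc|=|\Xi|\;\EE_{\mu'}\textstyle\sum_e\theta_e(2L_e-c).
\]
Under a uniform element of $\Gc$, the words at each $v$ are uniform among the valid ones. View an element of $\Gc$ as a string of $|\Xi|$ source symbols. Call a sequence of length $F'=j|\Xi||\Gc|$ \emph{glued} if it is a concatenation, in any order, of $j$ copies of each element of $\Gc$. The empirical pmf of a glued sequence is exactly the pmf of $V_{c,\mu'}$. As $j\to\infty$, the glued sequences form at least a fraction $2^{-F'(H(\mu')+r_0(c,\mu')+o(1))}$ of this type class. By random selection and a union bound \cite{Ahl}, there is a list of $2^{F'(H(\mu')+r_0(c,\mu')+o(1))}$ permutations of the positions, such that each sequence in the type class is made glued by one of them.

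With probability tending to one, $V_{c,\mu}^F$ has a subsequence in this type class of length $F'=(1-\epsilon)F-o(F)$. The encoder describes its positions with $F$ bits, sends the index of a suitable permutation, and sends the other symbols uncoded. Each decoder assembles the word of every class from the segments in its side information. Since $(1-\epsilon)r_0(c,\mu')\le r_0(c,\mu)$, the limiting rate is at most
\[
1+\log|\Tc|+r_0(c,\mu)+\epsilon(\log|\Tc|+4n_0L)<r_0(c,\mu)+C_0 .
\]
\end{IEEEproof}

\subsection{Lower Bound on $r^*(V_{c,\mu})$}
\begin{theorem}\label{thm:no}
If $\val<1$, there is $\gamma>0$ such that $r^*(V_{c,\mu})\ge r_0(c,\mu)+\gamma c$ for all large $c$ and all $\mu\in\Pc_c$.
\end{theorem}

The proof occupies the rest of this section. Suppose that, along a sequence $c\to\infty$, there are $\mu\in\Pc_c$ with $r^*(V_{c,\mu})\le r_0(c,\mu)+o(c)$. We show that any codes attaining these rates must contain classes like those in the proof of Theorem~\ref{thm:yes}, and we deduce that $\val=1$.

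\smallskip\noindent\emph{1) Reduction to one source sequence.}
For each $c$, take a code of rate at most $r_0+o(c)$, with small error probability and large length $F\ge c$. By the law of large numbers, we can fix a tile sequence $\tau_1,\dots,\tau_F$, with empirical pmf as close to $\mu$ as we wish, given which both decoders succeed with probability at least $1/2$. Only $o(F)$ of these tiles fail.

Let $\Omega_1$ and $\Omega_2$ be the sets of points and of links at all $F$ positions. Let $\Omega=\Omega_1\cup\Omega_2$ and $n=|\Omega|$, so that $F\le n\le n_0F$. For $S\subseteq\Omega$, write $\theta(S)=\sum_{e\in S}\theta_e$, $u_S=(u_e)_{e\in S}$, $\partial S=\bigcup_{e\in S}\partial e$, and so on. Put $\Theta=\sum_{e\in\Omega}\theta_eL_e$.

The symbols $\approx$, $\lesssim$ and $\gtrsim$ allow an additive error $o(n)$ as $c\to\infty$, \emph{uniformly over all the sets involved}. A set is \emph{negligible} if its size, or equivalently its weight, is $o(n)$.

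Let $\Sc$ be a largest set of correctly decoded sequences that have these tiles and share one message. Then
\begin{equation}\label{eq:size}
\log|\Sc|\ge\textstyle\sum_{e\in\Omega}(2L_e-c)-1-F(r_0+o(c))=2\Theta-c\,\theta(\Omega)-o(cn).
\end{equation}
On $\Sc$, the words $u_\Omega$ are a function of $a_\Omega$, and $w_\Omega$ is a function of $b_\Omega$.

Let $Q$ be the uniform pmf on $\Sc$, and let $\imath(X|Y)=-\log Q(X|Y)$, evaluated at the outcome. This quantity is nonnegative and obeys the chain rule exactly. If $q(\cdot|y)\ge0$ has total mass at most one for each $y$, Markov's inequality shows that
\begin{equation}\label{eq:principle}
\imath(X|Y)\le-\log q(X|Y)+20n
\end{equation}
except with probability at most $2^{-20n}$. We use \eqref{eq:principle} in three ways:
\begin{itemize}
\item for the bound $\imath(X|Y,Y')\le\imath(X|Y)+20n$, where $X,Y,Y'$ are any subcollections of the $4n$ variables $a_e,b_e,u_e,w_e$;
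\item for the bound $\imath(X|Y)\le j+20n$, whenever $X$ lies in a specified list of at most $2^j$ values determined by $Y$;
\item for two kernels per schedule in Lemma~\ref{lem:schedule}.
\end{itemize}
The lists are the ranges of the subcollections and those specified in Lemma~\ref{lem:schedule}. There are fewer than $2^{20n}$ uses in all. \emph{Fix an outcome at which they all hold}, and put $\rho=\imath/L$. On subcollections of the variables, $\rho$ is monotone, and it is submodular up to $o(n)$.

Both $\imath(u_\Omega)=\imath(a_\Omega)$ and $\imath(w_\Omega)=\imath(b_\Omega)$ are at most $\Theta+20n$, while $\imath(u_\Omega,w_\Omega)=\log|\Sc|$. By \eqref{eq:size}, both are at least $\Theta-O(cn)$, and
\begin{equation}\label{eq:budget}
\imath(w_\Omega)-\imath(w_\Omega|u_\Omega)\le c\,\theta(\Omega)+o(cn).
\end{equation}
We have $c=o(L)$, and $\imath(a_S)$ and $\imath(a_{\Omega\setminus S})$ exceed the corresponding numbers of bits by at most $20n$. Hence, for every $S\subseteq\Omega$,
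\begin{equation}\label{eq:questions}
\rho(a_S)\approx\theta(S\cap\Omega_1)+2\theta(S\cap\Omega_2),
\end{equation}
and the same holds for $b_S$.

\smallskip\noindent\emph{2) Charging the constraints.}
A \emph{schedule} is a list of at most four disjoint sets $S_1,S_2,\ldots\subseteq\Omega$, each assigned to side $u$ or side $w$. When $S_j$ is under discussion, $S^u$ and $S^w$ denote the unions of the earlier sets assigned to the two sides. The next lemma says that a cell uses about $c$ bits of the budget \eqref{eq:budget} whenever neither of its two words is already nearly determined.

\begin{lemma}\label{lem:schedule}
For every schedule there are sets $G_j,D_j\subseteq S_j$ with
\begin{equation}\label{eq:count}
\textstyle\sum_j(|G_j|-|D_j|)\lesssim\theta(\Omega),
\end{equation}
such that, if $S_j$ is on side $u$,
\begin{equation}\label{eq:lists}
\rho(\bar u_{S_j}\,|\,\bar u_{G_j},\bar u_{S^u})\approx0,\qquad\rho(\bar w_{D_j}\,|\,\bar w_{S^w})\approx0 .
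\end{equation}
If $S_j$ is on side $w$, then \eqref{eq:lists} holds with $u$ and $w$ exchanged.
\end{lemma}
\begin{IEEEproof}
Go through the sets in turn, and through each set in a fixed order. At cell $e$, reveal $\bar u_e$ or $\bar w_e$, according to the side. We describe a step on side $u$; the other side is symmetric. Let $\Hc$ be everything revealed before this step. Call $x$ \emph{light} if $Q(\bar u_e=x|\Hc)\le2^{-3c}$. Call $y$ \emph{exceptional} if the light $x$ with $(x,y)\in\Gamma$ have total conditional probability above $2^{1-c}$. Given $\Hc$, fewer than $2^{3c}$ strings are not light, and by \eqref{eq:ext} fewer than $2^{3c}$ are exceptional. Put $e$ in $G_j$ if $\bar u_e$ is light, and in $D_j$ if $\bar w_e$ is exceptional.

For each possible value of the set $G_j$, the variables $(\bar u_{G_j},\bar u_{S^u},w_\Omega)$ leave at most $2^{3cn}$ candidates for $\bar u_{S_j}$. Indeed, the history can be rebuilt step by step, with at most $2^{3c}$ choices at each cell outside $G_j$. Similarly, $(\bar w_{S^w},u_\Omega)$ determines all the histories during $S_j$. For each possible $D_j$, it therefore leaves at most $2^{3cn}$ candidates for $\bar w_{D_j}$. These lists give \eqref{eq:lists}, but with additional conditioning on $w_\Omega$ and $u_\Omega$, respectively. This conditioning can be removed. For collections $X,Y$ of $u$-words, \eqref{eq:budget} gives
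\[
\imath(X|Y)-\imath(X|Y,w_\Omega)=\imath(w_\Omega|Y)-\imath(w_\Omega|X,Y)\le\imath(w_\Omega)-\imath(w_\Omega|u_\Omega)+40n=o(Ln),
\]
and symmetrically for $w$-words.

For \eqref{eq:count}, follow the quantity $\imath(u_\Omega|\Hc)+\imath(w_\Omega|\Hc)-\imath(u_\Omega,w_\Omega|\Hc)$. Initially it is bounded by \eqref{eq:budget}, and at the end it is at least $-20n$. A step on side $u$ decreases it by
\[
\delta_e=\imath(\bar u_e|\Hc)-\imath(\bar u_e|\Hc,w_\Omega).
\]
Let $\phi_e(x,y)=2^{c-2}$ if $x$ is light, $y$ is not exceptional and $(x,y)\in\Gamma$. Let $\phi_e(x,y)=1/2$ otherwise. Then $\sum_xQ(x|\Hc)\phi_e(x,y)\le1$ for every $y$. So the product of $Q(x_e|\Hc)\phi_e(x_e,\bar w_e)$ over the steps on side $u$ is a kernel of mass at most one for the revealed $u$-words given $w_\Omega$. We set it to zero on impossible histories.

For this kernel, \eqref{eq:principle} says that $\sum\delta_e\ge\sum\log\phi_e(\bar u_e,\bar w_e)-20n$ over the steps on side $u$. Add the same inequality for side $w$. All the constraints hold on $\Sc$, so
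\[
(c-1)\textstyle\sum_j|G_j\setminus D_j|-O(n)\le c\,\theta(\Omega)+o(cn).
\]
Dividing by $c-1$ gives \eqref{eq:count}.
\end{IEEEproof}

First apply the lemma to $\Omega_1,\Omega_2$, both on side $u$. The sets $D_j$ are negligible by \eqref{eq:questions} and \eqref{eq:lists}. Also $|G_1|\gtrsim\rho(u_{\Omega_1})$ and $2|G_2|\gtrsim\rho(u_{\Omega_2}|u_{\Omega_1})$. Thus
\[
\theta(\Omega)\gtrsim\tfrac12\rho(u_{\Omega_1})+\tfrac12\rho(u_\Omega)\approx\tfrac12\rho(u_{\Omega_1})+\tfrac12\theta(\Omega_1)+\theta(\Omega_2).
\]
With \eqref{eq:questions}, this gives $\rho(u_{\Omega_1})\approx\theta(\Omega_1)$. The same holds for $w$. Define
\[
\rho_1(S)=\rho(u_S)\quad(S\subseteq\Omega_1),\qquad\rho_2(S)=\tfrac12\rho(u_S|u_{\Omega_1})\quad(S\subseteq\Omega_2),
\]
and $\rho_i(S|S')=\rho_i(S\cup S')-\rho_i(S')$. Define $\rho_i'$ in the same way from $w$. These functions are monotone and approximately submodular, and they satisfy
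\begin{equation}\label{eq:rank}
\theta(S)\lesssim\rho_i(S)\lesssim|S|,\qquad\rho_i(\Omega_i)\approx\theta(\Omega_i),
\end{equation}
as do the $\rho_i'$.

In all the remaining schedules, each set lies in one $\Omega_i$, and points come before links. For $S_j\subseteq\Omega_i$ on side $u$, \eqref{eq:lists} then implies
\begin{equation}\label{eq:layer}
\rho_i\big(S_j\,|\,G_j\cup(S^u\cap\Omega_i)\big)\approx0,\qquad\rho_i'(D_j\,|\,S^w\cap\Omega_i)\approx0 .
\end{equation}
In particular $|G_j|\gtrsim\rho_i(S_j|S^u\cap\Omega_i)$, and $D_j$ is negligible if $S^w\cap\Omega_i=\emptyset$. The symmetric statements hold on side $w$.

\smallskip\noindent\emph{3) Recovering the classes.}
The next step switches sides in the middle of a schedule. It plays a role similar to that of Kneser's theorem for products of linear codes \cite{MZ}.

\begin{lemma}\label{lem:closure}
For each $S\subseteq\Omega_i$ there are sets $G\subseteq S\subseteq C(S)\subseteq\Omega_i$ with
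\[
|G|\approx\rho_i(G)\approx\rho_i(S)\approx\rho_i(C(S))\approx\theta(C(S)).
\]
Moreover, if $\rho_i(D|S)\approx0$, then $D\setminus C(S)$ is negligible.
\end{lemma}
\begin{IEEEproof}
Let $\eta n$, with $\eta>0$ and $\eta\to0$, bound the errors in \eqref{eq:layer} and in submodularity. Let $C=C(S)$ maximize $\sqrt\eta\,|C|-\rho_i(C)$ over $S\subseteq C\subseteq\Omega_i$. Then $\rho_i(C)\approx\rho_i(S)$. If $D\subseteq\Omega_i\setminus C$ and $\rho_i(D|S)\le\eta n$, then $\sqrt\eta\,|D|\le\rho_i(D|C)\le2\eta n$, so $D$ is negligible.

Schedule $S$ on side $u$, followed by $\Omega_i\setminus C$ on side $w$. Put the whole of the other level on side $u$, last if $i=1$ and first if $i=2$. By \eqref{eq:layer} and the preceding observation, all three sets $D_j$ are negligible. The set $\Omega_i\setminus C$ contributes at least $\theta(\Omega_i\setminus C)$ to \eqref{eq:count}, and the other level contributes at least its weight, both up to $o(n)$. If $G$ is the set $G_j$ that belongs to $S$, we get
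\[
\theta(C)\gtrsim|G|\gtrsim\rho_i(G)\approx\rho_i(S)\approx\rho_i(C)\gtrsim\theta(C).
\]
For the last claim, $\theta(D\cup C)\lesssim\rho_i(D\cup C)\approx\rho_i(C)\approx\theta(C)$.
\end{IEEEproof}

\begin{lemma}\label{lem:classes}
After removing a negligible set, $\Omega_i$ can be partitioned into classes of weight exactly $1$, each with a member called its representative, so that the following holds. For every set $S$ of representatives, $\rho_i(S)\approx|S|$, and $C(S)$ differs negligibly from the union $[S]$ of their classes.
\end{lemma}
\begin{IEEEproof}
Let $G$ be given by Lemma~\ref{lem:closure} for the set $\Omega_i$. For every $S\subseteq G$ we have $\rho_i(S)\gtrsim\rho_i(G)-|G\setminus S|\approx|S|$. Hence $\theta(C(S))\approx\rho_i(S)\approx|S|$.

Let $S,S'\subseteq G$ be disjoint. By \eqref{eq:rank} and submodularity,
\[
\theta\big(C(S)\cap C(S')\big)\lesssim\rho_i(C(S))+\rho_i(C(S'))-\rho_i(S\cup S')\approx0 .
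\]
By the last claim of Lemma~\ref{lem:closure}, $C(S\cup S')$ contains both $C(S)$ and $C(S')$, up to negligible sets. Comparing weights, it is their disjoint union, up to negligible sets. Consequently, for \emph{all} $S,S'\subseteq G$, the sets $C(S\triangle S')$ and $C(S)\triangle C(S')$ differ negligibly. Also $\Omega_i\setminus C(G)$ is negligible.

We now use the analysis of the linearity test \cite{BLR,BCHKS}. For $e\in\Omega_i$, let $f_e(S)=-1$ if $e\in C(S)$, and $f_e(S)=1$ otherwise. For $I\subseteq G$, put $\hat f_e(I)=\EE[f_e(S)(-1)^{|I\cap S|}]$, with $S\subseteq G$ uniform, and let $I_e$ maximize $\hat f_e$. For independent uniform $S,S'$, Parseval's identity gives
\[
\EE\big[f_e(S)f_e(S')f_e(S\triangle S')\big]=\textstyle\sum_I\hat f_e(I)^3\le\hat f_e(I_e).
\]
Therefore $\sum_e\Pr\big(f_e(S')\ne(-1)^{|I_e\cap S'|}\big)=o(n)$. For any fixed $S$, both $S'$ and $S\triangle S'$ are uniform. It follows that, for every $S\subseteq G$, the set $C(S)$ differs negligibly from $\{e:|I_e\cap S|\text{ is odd}\}$.

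Place each element of $G$ independently in $S$, in $S'$, or in neither, with equal probabilities. If $|I_e|\ge2$, then $|I_e\cap S|$ and $|I_e\cap S'|$ are both odd with probability at least $1/9$. Since $C(S)\cap C(S')$ is always negligible, such cells $e$ are negligible. Taking $S=G$ shows that the cells with $I_e=\emptyset$ are negligible too. Remove both kinds, and write $I_e=\{\pi(e)\}$ for the rest. Then $C(S)$ differs negligibly from $\pi^{-1}(S)$, so $\theta(\pi^{-1}(S))\approx|S|$ for every $S\subseteq G$.

Apply this to the elements of $G$ whose fibers have weight above $1$, and then to those whose fibers have weight below $1$. Weights are multiples of $1/q_0$, so these elements and their fibers are negligible. Next, if $e\in G$ is not in its own fiber, a uniform $S$ has $e\in S\setminus\pi^{-1}(S)$ with probability at least $1/4$. As $S\subseteq C(S)$, these elements and their fibers are also negligible. The remaining fibers are the classes.
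\end{IEEEproof}

By (W1) and (W2), each point class has one color, exactly one center and at most $4m$ points. Each link class is a pair $\{e,e'\}$ with equal labels and opposite signs. Let $e$ be its representative. Call the link class \emph{defective} if some point of $\partial e'$ lies in a class that does not meet $\partial e$.

\begin{lemma}\label{lem:compat}
There are $o(n)$ defective link classes.
\end{lemma}
\begin{IEEEproof}
Let $S$ be any set of link representatives, and let $S'=[S]\setminus S$. Schedule $\Omega_1$ on side $w$, followed by $S$, $S'$ and $\Omega_2\setminus[S]$ on side $u$. By \eqref{eq:layer}, all the $D_j$ are negligible, and
\[
|G_1|\gtrsim\theta(\Omega_1),\qquad|G_2|\gtrsim\rho_2(S),\qquad|G_4|\gtrsim\rho_2(\Omega_2)-\rho_2([S])\approx\theta(\Omega_2)-\rho_2(S).
\]
These terms exhaust \eqref{eq:count}, so $G_3$ is negligible. No set of points was scheduled on side $u$, and so \eqref{eq:lists} gives $\rho(\bar u_{S'}|\bar u_S)\approx0$. By the chain rule,
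\[
\rho_1(\partial S'|\partial S)=\rho(u_{\partial S'}|\bar u_S)+\rho(u_S|u_{\partial S})-\rho(u_S|u_{\partial S},u_{\partial S'})\lesssim2|S|-2\rho_2(S)\approx0 .
\]
Let $S_0$ be the set of representatives of the point classes that meet $\partial S$. Lemmas~\ref{lem:closure} and~\ref{lem:classes} give $\rho_1(\partial S|S_0)\approx0$, and hence $\rho_1(\partial S'|S_0)\approx0$. By the same lemmas, $\partial S'\setminus[S_0]$ is negligible.

Now choose $S$ uniformly at random. Consider a defective class $\{e,e'\}$, with a point $f\in\partial e'$ as witness. At most $8dm$ links have a boundary that meets the class of $f$, and $e$ is not among them. With probability at least $2^{-8dm-1}$, the set $S$ contains $e$ and none of those links. In that case $f\in\partial S'\setminus[S_0]$. A point is a witness for at most $2d$ classes, so taking expectations proves the lemma.
\end{IEEEproof}

\smallskip\noindent\emph{4) Recovering the action.}
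\begin{IEEEproof}[Proof of Theorem~\ref{thm:no}]
We define an action on the positions $\{1,\dots,F\}$. If $\tau_t$ has no $s$-links, put $ts=t$. If the link $(s,+)$ at $t$ and the link $(s,-)$ at $t'$ form a class, put $ts=t'$. For each generator $s$ this is an injective partial map, which we extend to a permutation.

Call a position \emph{clean} if its tile passes, all its cells lie in classes, and none of its link classes is defective. All but $o(F)$ positions are clean. Let $P(t,g)$ denote the point of color $\tau_t(g)$ at position $t$. If $t$ and $ts$ are clean, then
\begin{equation}\label{eq:step}
P(t,sg)\text{ and }P(ts,g)\text{ lie in the same class, for every }g\in\Bc_s .
\end{equation}
If there are no $s$-links at $t$, the two are the same point. Otherwise they are boundary points of equal color of two links that form a class. That class is not defective, point classes have one color, and a tile has at most one point of each color. This proves \eqref{eq:step}.

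For all but $o(F)$ positions $t$, every position in $t\Bc$ is clean. Fix such a $t$ and a word $g\in\Bc$. Remove the letters of $g$ from the left, one at a time, using \eqref{eq:step} forwards for a generator and backwards for an inverse. This shows that $P(t,g)$ lies in the class of the center at $tg$. A class has exactly one center, so $tg=t$ if and only if $P(t,g)$ and $P(t,1)$ lie in the same class. A class has one color, so this happens if and only if $\tau_t(g)=\tau_t(1)$. Since $\tau_t$ passes, so does $t$.

Thus the fraction of passing elements tends to one, which contradicts $\val<1$.
\end{IEEEproof}

\section{Uncomputability Results}\label{sec:main}

\subsection{Tightness of the Cut-Set Bound}
\begin{theorem}\label{thm:main}
Fix $K\ge2$ and $N>K$, for example two receivers and three files, and fix any $\Delta>0$. There is no algorithm that halts on every instance with $R^*(M)\ge\Rcs+\Delta$ and on no instance with $R^*(M)=\Rcs$.
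\end{theorem}
\begin{IEEEproof}
Suppose that such an algorithm exists. Given a Turing machine, compute the test of Theorem~\ref{thm:AL}. Call $c$ admissible if $L>\max\{|\Tc|,3c\}$, the sets $\Gamma$ of Lemma~\ref{lem:ext} exist, and $r_0(c,\mu)+C_0\le H(V_{c,\mu}|A)$ for all $\mu\in\Pc_c$. By Lemma~\ref{lem:ext} and \eqref{eq:r0}, admissibility is decidable and holds for all large $c$.

For each admissible $c$ and each $\mu\in\Pc_c$, form the library \eqref{eq:library} from $V_{c,\mu}$, with $r=r_0(c,\mu)+C_0$. The pmf and the numbers $r$ and $H(V|A)$ are rational, so this instance can be computed. Run the algorithm on all these instances in parallel. Stop as soon as, for some admissible $c$, it has halted for every $\mu\in\Pc_c$.

If the machine halts, Theorems~\ref{thm:yes} and~\ref{thm:ach} give, for every admissible $c$, an instance with $R^*(M)=\Rcs$. So the procedure never stops. If the machine does not halt, Theorems~\ref{thm:no} and~\ref{thm:conv} give
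\[
R^*(M)-\Rcs\ge\frac{\gamma c-C_0-11}{2K+4}\ge\Delta
\]
for all large $c$ and all $\mu\in\Pc_c$. So the procedure stops. The set of non-halting machines would then be recursively enumerable, which is false.
\end{IEEEproof}

\subsection{Consequences for Characterizing $R^*(M)$}
\begin{corollary}\label{cor:main}
Fix $K\ge2$, $N>K$ and a rational $\Delta>0$.
\begin{enumerate}
\item Suppose that an algorithm prints, on each instance, a finite or infinite list of rational lower bounds on $R^*(M)$. Then there is an instance with $R^*(M)\ge\Rcs+\Delta$ on which no printed bound exceeds $\Rcs$.
\item No algorithm computes $R^*(M)$ to within $\Delta$ on all instances.
\item No finite-letter expression, in the sense of Definition~\ref{def:instance}, is within $\Delta$ of $R^*(M)$ on all instances.
\item For $K=2$ and $N=3$, it is undecidable whether $R^*(M)$ equals the lower bound $R^{LB}(M)$ of \cite[Thm.~2]{HTLE}.
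\end{enumerate}
\end{corollary}
\begin{IEEEproof}
The number $\Rcs$ can be computed to any precision. If 1) failed, we could halt as soon as a printed bound is seen to exceed $\Rcs$, contrary to Theorem~\ref{thm:main}.

For 2), subtract $\Delta$ from the output to get a lower bound, and apply 1) with $3\Delta$.

For 3), the expression exceeds a rational $x$ if and only if $\min_q\max\{f(q)-x,g(q)\}>0$. This minimum can be computed to any precision by a grid search. So we can print $x-\Delta$ for every rational $x$ below the expression, and again apply 1) with $3\Delta$.

For 4), $R^{LB}(M)$ is a maximum of finitely many linear forms in $M$ and the joint entropies, and $\Rcs\le R^{LB}(M)\le R^*(M)$. Halt if the decision procedure reports $R^*(M)\ne R^{LB}(M)$, or if $R^{LB}(M)$ is seen to exceed $\Rcs$. This halts exactly when $R^*(M)>\Rcs$, contrary to Theorem~\ref{thm:main}.
\end{IEEEproof}

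\begin{remark}
Part 1) applies to linear programming converses with any enumerable supply of auxiliary variables and information inequalities. It also applies to the list of all lower bounds provable in a sound formal system. Part 3) applies to the achievable rate of \cite[Thm.~1]{HTLE}, optimized over any finite-letter inner bound on the three-file Gray-Wyner region, and to every finite-letter refinement of that scheme.
\end{remark}

\begin{remark}
The results concern additive error, and algorithms that must handle all finite alphabets. In our libraries the undetermined part of the rate is a small fraction of the file entropies, and the sources are not symmetric. So the results do not conflict with the large-cache optimality and the gap bounds of \cite{HTLE}, or with characterizations up to a multiplicative factor.
\end{remark}

\section{Conclusions}\label{sec:conclusion}
We have shown that, for general finite-alphabet sources, the optimal peak rate of the broadcast caching network with two receivers and three correlated files cannot be computed to within any additive constant. The same holds whenever $N>K\ge2$. Meeting the cut-set bound forces the caches to form a code for two decoders with side information. For suitable sources, such a code must in turn arrange the time positions into a finite action that nearly passes a given subgroup test. Exact computable characterizations for these networks must therefore restrict the sources or the range of cache capacities. Our argument does not cover $N\le K$, fixed alphabets or the average rate, and it does not decide whether the trade-off can be approximated to within every multiplicative factor greater than one.

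\end{document}
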